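# Smoothing Layer by Layer: A Union-Bound Proof of the TSS Robustness Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

The TSS framework of Li et al. certifies classifiers against semantic transformations. Its guarantees rest on one theorem, which compares a smoothed classifier under two arbitrary noise distributions. Existing proofs of such results go through an extremal likelihood-ratio test or a Lagrange multiplier. In this paper, we prove the theorem by *integrating a union bound*. The proof takes a few lines and has no auxiliary lemma. It covers ties, unbounded likelihood ratios and unequal supports without separate cases, and it yields the optimal certificate as an explicit integral. The technique is the classical layer-cake method. We also show that a size constraint, which Li et al. use in their proof but omit from the printed statement, cannot be dropped.

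## 1 Introduction

Randomized smoothing [1] turns any classifier into one with provable robustness by averaging its predictions over noise. With Transformation-Specific Smoothing (TSS), Li et al. [9] carried this idea over to attacks such as blur, contrast change and rotation. They derive these certificates from a single result [9, Theorem 1], which gives a condition under which the smoothed prediction survives a change of noise distribution.

Their proof has three stages. It locates a quantile of the likelihood ratio by two limit arguments. It then proves a Neyman–Pearson lemma that allows ties. Finally, it applies the two directions of that lemma to the top class and to its competitors. Shorter arguments can be assembled from textbook hypothesis testing [7] or from duality [3, 16], but these too revolve around one finite threshold. *Can the certificate be obtained without selecting a threshold?*

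In this paper, we show that it can. We use all levels of the likelihood ratio at once, and at each level we need only the fact that deleting probability mass $\delta$ lowers a class probability by at most $\delta$. Our contributions are:

1. We give a short, self-contained proof of the TSS theorem for arbitrary noise distributions, soft classifiers and any number of classes (Section 4 and Appendix A).
2. The same proof gives an explicit condition that is optimal, and that can be strictly less demanding than the TSS condition for discrete noise.
3. We recover the exponential, uniform and Gaussian certificates of [9] in a few lines each (Section 5).

## 2 Background

We briefly recall the two ingredients of the paper.

**Smoothed Classifiers.** Let $\mathcal X$ be the input space, $\mathcal Y=\{1,\dots,C\}$ the label set with $C\ge2$, and $\mathcal Z$ a measurable space of parameters. A base classifier outputs class probabilities $p(y\mid x)$. Given a transformation $\phi\colon\mathcal X\times\mathcal Z\to\mathcal X$ and a random parameter $\varepsilon$, Li et al. set
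$$
q(y\mid x;\varepsilon):=\mathbb E\,p(y\mid\phi(x,\varepsilon)),\qquad g(x;\varepsilon):=\arg\max_y q(y\mid x;\varepsilon).
$$
We fix $x$ and call the measurable functions $u_y(z):=p(y\mid\phi(x,z))$ the *class scores*. They are nonnegative and sum to one.

**Layer-Cake Representation.** Every number $a\ge0$ satisfies $a=\int_0^\infty\mathbf 1\{a>t\}\,dt$. We combine this with Tonelli's theorem: for a nonnegative measurable function on a product of two $\sigma$-finite measure spaces, the order of integration may be exchanged.

## 3 Threat Model & Proof Overview

In this section, we fix notation, state the result to be proved, and describe the obstacles that a proof must handle.

Let $\varepsilon_0\sim\mathbb P_0$ and $\varepsilon_1\sim\mathbb P_1$ have densities $f_0,f_1$ with respect to a measure $\mu$ on $\mathcal Z$. We write $\mathbb E_0,\mathbb E_1$ for the expectations and $a_+:=\max\{a,0\}$. The likelihood ratio $\Lambda:=f_1/f_0$ is defined on $\mathcal Z_+:=\{f_0>0\}$, and $\mathbb P_0(\mathcal Z_+)=1$. For $t\in[0,\infty]$, let
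$$
\underline S_t:=\{z\in\mathcal Z_+:\Lambda(z)<t\},\qquad
\overline S_t:=\{z\in\mathcal Z_+:\Lambda(z)\le t\},\qquad
\zeta(t):=\mathbb P_0(\overline S_t).
$$

### 3.1 Threat Model and Certification Goal

*Threat Model.* The adversary replaces $x$ by $\phi(x,\alpha)$. For the resolvable transformations of [9], one has $\phi(\phi(x,\alpha),\beta)=\phi(x,\gamma_\alpha(\beta))$ for a suitable map $\gamma_\alpha$. The attack then amounts to replacing the noise $\varepsilon_0$ by $\varepsilon_1=\gamma_\alpha(\varepsilon_0)$. As in [9], we allow an arbitrary $\varepsilon_1$. The defender knows a class $y_A$ and numbers $p_A,p_B\in[0,1]$ with
$$
q(y_A\mid x;\varepsilon_0)\ge p_A>p_B\ge\max_{y\ne y_A}q(y\mid x;\varepsilon_0).\tag{1}
$$

*Certification Goal.* The TSS condition involves the following function.

**Definition 1 (TSS bound).** For $p\in[0,1]$, let $\tau_p:=\inf\{t\in[0,\infty]:\zeta(t)\ge p\}$. A measurable set $S$ is *$p$-admissible* if
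$$
\underline S_{\tau_p}\subseteq S\subseteq\overline S_{\tau_p}\qquad\text{and}\qquad\mathbb P_0(S)\le p.
$$
Let $\xi(p)$ be the supremum in $[0,1]$ of $\mathbb P_1(S)$ over all $p$-admissible $S$.

The main theorem of [9] asserts that $g(x;\varepsilon_1)=g(x;\varepsilon_0)$ whenever (1) holds and
$$
\xi(p_A)+\xi(1-p_B)>1.\tag{2}
$$

**Remark 1.** The constraint $\mathbb P_0(S)\le p$ is missing from the printed statement in [9]. It does appear in the proof there and in the evaluations of $\xi$ [9, Appendices C and D], so Definition 1 is the intended one. The constraint is automatic when $\mathbb P_0(\Lambda=\tau_p)=0$. In general the theorem is false without it, as we show in Appendix B.2.

*Challenges.* Two features of the general setting complicate arguments based on a threshold.

- **(C1) Ties.** The ratio $\Lambda$ can be constant on a set of positive probability, as it is for exponential noise. There may then be no level set of probability $p$, and the extremal test has to split a tie.
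- **(C2) Infinite thresholds.** One can have $\tau_p=\infty$, as for Gaussian noise with $p=1$. The threshold then cannot serve as a multiplier.

### 3.2 Proof Overview

We call the restriction of $\mathbb P_0$ to $\{\Lambda>t\}$ the *layer* at height $t$. Integrating the layers over $t\ge0$ gives $\mathbb P_1$ on $\mathcal Z_+$. Each layer is $\mathbb P_0$ with mass $\zeta(t)$ deleted, so a class of probability at least $p$ keeps at least $(p-\zeta(t))_+$ in it. This holds at every height, and neither (C1) nor (C2) affects it.

## 4 Layer-Based Certification

In this section, we state the certificate obtained by adding up the layers.

**Definition 2 (Layer bound).** For $p\in[0,1]$, let
$$
\eta(p):=\int_0^\infty\big(p-\zeta(t)\big)_+\,dt.
$$

**Theorem 1.** *If (1) holds, then for every $y\ne y_A$,*
$$
q(y_A\mid x;\varepsilon_1)-q(y\mid x;\varepsilon_1)\;\ge\;\eta(p_A)+\eta(1-p_B)-1\;\ge\;\xi(p_A)+\xi(1-p_B)-1.\tag{3}
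$$
*In particular, $g(x;\varepsilon_1)=g(x;\varepsilon_0)$ if $\eta(p_A)+\eta(1-p_B)>1$, and hence also under the TSS condition (2).*

The complete proof is in Appendix A. The first inequality is the union bound of Section 3.2, integrated over $t$. It is already a complete certificate, and it involves neither $\tau_p$ nor admissible sets. The second inequality only translates the result into the language of [9]. It holds because the union bound is an equality for nested sets.

The next result shows that nothing is lost in the first inequality. It plays no part in the proof of Theorem 1 and is proved in Appendix B.1.

**Proposition 1 (Tightness).** *Let $p_A>p_B$ satisfy $p_A+p_B\le1\le p_A+(C-1)p_B$. For any $\mathbb P_0$ and $\mathbb P_1$, there are class scores that satisfy (1) and make the first inequality in (3) an equality for some $y\ne y_A$.*

The second inequality can be strict. For example, if $\mathbb P_0=\mathbb P_1$ is a point mass, then $\eta(p)=p$, whereas $\xi(p)=0$ for all $p<1$.

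## 5 Certifying with Specific Smoothing Distributions

We now apply Theorem 1 to additive transformations, for which $\varepsilon_1=\alpha+\varepsilon_0$. The following conditions appear in [9, Appendix D]. Our derivations are in Appendix C.

**Corollary 1.** *Let $\varepsilon_1=\alpha+\varepsilon_0$ in $\mathbb R^m$, assume (1), and let $\Phi$ be the standard normal distribution function. Then $g(x;\varepsilon_1)=y_A$ in each of the following cases.*

*(a) The coordinates of $\varepsilon_0$ are independent exponentials of rate $\lambda$, all $\alpha_i\ge0$, and*
$$\|\alpha\|_1<-\lambda^{-1}\log(1-p_A+p_B).$$

*(b) The noise $\varepsilon_0$ is uniform on $[a,b]^m$, and*
$$\prod_{i=1}^m\Big(1-\frac{|\alpha_i|}{b-a}\Big)_+>1-\frac{p_A-p_B}{2}.$$

*(c) The noise is $\varepsilon_0\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and*
$$\sqrt{\alpha^T\Sigma^{-1}\alpha}<\tfrac12\big(\Phi^{-1}(p_A)-\Phi^{-1}(p_B)\big).$$

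## 6 Comparison with Existing Proofs

We compare our argument with the original proof and with the two shortest alternatives known to us. Each of them bounds $\mathbb E_1w$ from below for a function $w\colon\mathcal Z\to[0,1]$ with $\mathbb E_0w\ge p$.

*Testing argument.* The textbook proof of the Neyman–Pearson lemma [7, Theorem 3.2.1] integrates $(w-\mathbf 1_S)(f_1-\tau_pf_0)\ge0$. This gives the bound $\xi(p)$ when $\tau_p$ is finite, and (C2) needs a second argument. To reach the optimal bound under (C1), one must also prove the quantile lemma and construct a randomized test.

*Dual argument.* Weak duality [16] gives $\mathbb E_1w\ge tp-\int(tf_0-f_1)_+\,d\mu$ for every finite $t\ge0$. To obtain the TSS theorem, one sets $t=\tau_p$ and evaluates the integral on an admissible set. Under (C2), a limit is needed instead.

| Proof | Quantile lemma | Selects a multiplier | Case $\tau_p=\infty$ | Bound obtained |
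|---|---|---|---|---|
| TSS [9] | yes | yes | not discussed | $\xi$ |
| Testing [7] | for the optimal bound | yes | separate | $\xi$; optimal after randomizing |
| Duality [16] | no | yes | separate | optimal after maximizing over $t$ |
| **Layers** | **no** | **no** | **same argument** | **optimal and explicit** |

Relative to [9], we remove both auxiliary lemmas and the separate treatment of the competing classes. Relative to the two alternatives, we remove the multiplier, the exceptional case and the final optimization, at the cost of one use of Tonelli's theorem. If one wants only the bound $\xi$ at a finite threshold, the testing argument is as short as ours. The saving lies in obtaining the whole theorem, together with its optimal form, from one identity.

## 7 Related Work

*Certificates for Randomized Smoothing.* Cohen et al. [1] derived the tight Gaussian certificate from the Neyman–Pearson lemma [11], and Proposition 1 adapts their worst-case classifier. The testing approach was extended to discrete noise [6], to many continuous families [15], and recently to mixed noise [2]. Dual formulations appear in [3, 12, 16]. A single union bound underlies the randomized ablation certificate of Levine and Feizi [8]. Our proof shows that the general certificate is an integral of bounds of that kind.

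*Hypothesis Testing and Rearrangements.* The function $\eta$ is known. It is the optimal error trade-off between two simple hypotheses. It is also the integrated quantile function of $\Lambda$, a transform that Gushchin and Borzykh [5] apply to binary experiments. The closest formula is due to Elkayam and Feder [4]. For discrete distributions, they start from the Neyman–Pearson test and derive an expression equivalent to $\max_s\int_0^s(p-\zeta(t))\,dt$. Tabri [14] recently proved the Neyman–Pearson lemma by matching duality, again selecting a threshold.

Our technique is borrowed from the standard layer-cake proof of the Hardy–Littlewood rearrangement inequality [10, Theorems 1.13 and 3.4]. Rearrangement inequalities have also been applied to Neyman–Pearson problems in mathematical finance [13]. What we contribute is the direct use of this technique to prove the TSS theorem.

## 8 Conclusion

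We have proved the general TSS certificate by applying a union bound on each layer of the likelihood ratio and integrating. The argument needs no extremal test, and it expresses the optimal certificate through the distribution function $\zeta$ alone.

---

**Appendix A** is the entire proof of the main theorem and does not depend on the other appendices. **Appendix B** proves tightness and the claims of Remark 1. **Appendix C** derives the conditions for specific distributions.

## A Proof of the General Certificate

**Theorem 1 (restated).** *If (1) holds, then for every $y\ne y_A$,*
$$
q(y_A\mid x;\varepsilon_1)-q(y\mid x;\varepsilon_1)\;\ge\;\eta(p_A)+\eta(1-p_B)-1\;\ge\;\xi(p_A)+\xi(1-p_B)-1.
$$
*If either bound is positive, then $g(x;\varepsilon_1)=g(x;\varepsilon_0)$.*

*Proof.* For measurable $w\colon\mathcal Z\to[0,1]$, Tonelli's theorem gives
$$
\int_{\mathcal Z_+}w\,d\mathbb P_1=\mathbb E_0[w\Lambda]=\int_0^\infty\mathbb E_0\big[w\,\mathbf 1\{\Lambda>t\}\big]\,dt.\tag{4}
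$$
Suppose that $\mathbb E_0w\ge p$. The set $\overline S_t$ contributes at most $\zeta(t)$ to $\mathbb E_0w$, and $w\ge0$, so
$$
\mathbb E_0\big[w\,\mathbf 1\{\Lambda>t\}\big]\ge\big(p-\zeta(t)\big)_+.\tag{5}
$$
Hence $\mathbb E_1w\ge\eta(p)$ by (4). By (1), this applies to $(w,p)=(u_{y_A},\,p_A)$ and to $(w,p)=(1-u_y,\,1-p_B)$. Adding the two bounds gives the first inequality.

A $p$-admissible set $S$ contains $\overline S_t$ if $t<\tau_p$, and is contained in $\overline S_t$ otherwise. Either way, $\mathbb P_0(S\setminus\overline S_t)=(\mathbb P_0(S)-\zeta(t))_+$. Since $S\subseteq\mathcal Z_+$ and $\mathbb P_0(S)\le p$, taking $w=\mathbf 1_S$ in (4) yields
$$
\mathbb P_1(S)=\int_0^\infty\big(\mathbb P_0(S)-\zeta(t)\big)_+\,dt\le\eta(p).\tag{6}
$$
Thus $\xi\le\eta$, which gives the second inequality. If either bound is positive, $y_A$ is the unique top class under $\varepsilon_1$, as it is under $\varepsilon_0$ by (1). ∎

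## B Tightness and the Size Constraint

In this appendix only, we use the usual property of quantiles,
$$
\mathbb P_0(\underline S_{\tau_p})\le p\le\mathbb P_0(\overline S_{\tau_p}).\tag{7}
$$
By continuity of measure, the left side is $\sup_{t<\tau_p}\zeta(t)$, or $0$ if $\tau_p=0$. Likewise, the right side is $\inf_{t>\tau_p}\zeta(t)$, or $1$ if $\tau_p=\infty$. So (7) follows from the definition of $\tau_p$.

### B.1 Proof of Proposition 1

By (7), there is a smallest $c_p\in[0,1]$ for which
$$
w_p:=(1-c_p)\,\mathbf 1_{\underline S_{\tau_p}}+c_p\,\mathbf 1_{\overline S_{\tau_p}}
$$
satisfies $\mathbb E_0w_p=p$. For each $t$, the function $w_p$ either equals $1$ on $\overline S_t$ or vanishes outside it, so (5) is an equality. As $w_p$ also vanishes outside $\mathcal Z_+$, (4) gives $\mathbb E_1w_p=\eta(p)$.

If $p\le p'$, then $w_p\le w_{p'}$. Indeed, either $\tau_p<\tau_{p'}$ and $\overline S_{\tau_p}\subseteq\underline S_{\tau_{p'}}$, or the thresholds agree and $c_p\le c_{p'}$.

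Pick $y\ne y_A$ and set $u_{y_A}:=w_{p_A}$ and $u_y:=1-w_{1-p_B}$. The remaining score $w_{1-p_B}-w_{p_A}$ is nonnegative because $p_A\le1-p_B$. If $C=2$, then $p_A=1-p_B$ and nothing remains. Otherwise, divide the remainder equally among the other classes, each of which then has $\mathbb P_0$-mean $(1-p_A-p_B)/(C-2)\le p_B$. So (1) holds, and
$$
\mathbb E_1u_{y_A}-\mathbb E_1u_y=\eta(p_A)+\eta(1-p_B)-1.\qquad∎
$$

### B.2 Details for Remark 1

If $\mathbb P_0(\Lambda=\tau_p)=0$, then (7) gives $\mathbb P_0(\overline S_{\tau_p})=p$, so the size constraint is automatic.

To see that it is needed in general, take $\phi(x,z)=x+z$ on $\mathbb R$ and $x=0$. Let $\varepsilon_0$ be exponential with rate $1$, and let $\varepsilon_1=\log3+\varepsilon_0$. Consider the binary classifier that outputs $y_A$ exactly on $(-\infty,\log4]$. It satisfies (1) with $p_A=1-p_B=3/4$.

Here $\Lambda$ takes the values $0$ and $3$, and $\zeta(0)=2/3$. Hence $\tau_{3/4}=3$ and $\mathbb P_1(\overline S_3)=1$. Without the size constraint, condition (2) would read $1+1>1$. Yet the prediction changes, since
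$$
q(y_A\mid x;\varepsilon_1)=\mathbb P\big(\varepsilon_0\le\log(4/3)\big)=1/4.
$$

## C Proof of Corollary 1

Suppose first that $\Lambda$ takes only the values $0$ and $\kappa>0$, and let $\delta:=\zeta(0)$. Then $\zeta=\delta$ on $[0,\kappa)$ and $\zeta=1$ on $[\kappa,\infty)$, so
$$
\eta(p)=\kappa\,(p-\delta)_+\ge\kappa\,(p-\delta).
$$

*(a)* Here $\kappa=e^{\lambda\|\alpha\|_1}$ and $\delta=1-1/\kappa$. Therefore $\eta(p_A)+\eta(1-p_B)\ge2-\kappa(1-p_A+p_B)>1$.

*(b)* Here $\kappa=1$ and $\delta=1-\prod_i(1-|\alpha_i|/(b-a))_+$. Therefore $\eta(p_A)+\eta(1-p_B)\ge1+p_A-p_B-2\delta>1$.

*(c)* The case $\alpha=0$ is trivial, so let $r:=\sqrt{\alpha^T\Sigma^{-1}\alpha}>0$. The statistic $T(z):=\alpha^T\Sigma^{-1}z/r$ has law $\mathcal N(0,1)$ under $\mathbb P_0$ and $\mathcal N(r,1)$ under $\mathbb P_1$, and $\Lambda=e^{rT-r^2/2}$. For $p\in(0,1]$, we thus have $\overline S_{\tau_p}=\{T\le\Phi^{-1}(p)\}$, which has $\mathbb P_0$-probability $p$. The equality in (6), applied to this set, gives
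$$
\eta(p)=\Phi\big(\Phi^{-1}(p)-r\big).
$$
So $\eta(p_A)+\eta(1-p_B)>1$ is equivalent to $\Phi^{-1}(p_A)-r>\Phi^{-1}(p_B)+r$, which is the stated condition.

In all three cases, Theorem 1 gives $g(x;\varepsilon_1)=y_A$. ∎
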